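# Exact rates for local plug-in bandwidth selectors and the number of inflection points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to let a kernel estimate follow the local structure of a curve is to compute the bandwidth at each point from a pilot estimate of the second derivative at that point. In a white noise model with noise level $\sigma$, Gijbels and Mammen showed that the classical rule of this type misses the optimal rate $\sigma^{8/5}$ for curves whose derivative has bounded variation. We study all such rules and all nonrandom global pilot bandwidths, for nonnegative, symmetric, compactly supported $C^2$ kernels. If the pilot kernel is $C^N$ near the origin, the maximal integrated risk over the curves in this class with at most $N\ge1$ inflection points is at least of order $\sigma^{(12N-4)/(8N-3)}$. An explicit rule attains this order when the pilot kernel is a sufficiently high power of the cosine and, for $N=1$, whenever the logarithm of the pilot kernel has negative second derivative. Thus a plug-in selector can be rate optimal with one inflection point, but none is with two. For polynomial pilot kernels, no rule improves on the rate of a constant bandwidth over the whole bounded variation class.

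*AMS subject classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* kernel estimates, plug-in local bandwidths, inflection points, exact rates, sublevel sets, total positivity, white noise model.

*Short title:* Exact rates for plug-in bandwidths.

## 1 Introduction

A curve that is flat in some places and sharply bent in others calls for different amounts of smoothing in different places. For a kernel estimate of a regression function $m$, the expansion of the mean square error at $x$ suggests a bandwidth proportional to $|m''(x)|^{-2/5}$. Local plug-in selectors replace the unknown $m''(x)$ by a pilot estimate. The expansion, however, presupposes a smooth curve, whereas local bandwidths are needed most when the curve is not smooth.

Would another formula do better? What is the best rate that any formula can give, and which property of the curve determines it? We answer these questions in a white noise model with noise level $\sigma$.

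Local plug-in procedures were developed by Müller and Stadtmüller (1987), Staniswalis (1989) and Brockmann, Gasser and Herrmann (1993). Hall (1993) analysed the choice of the pilot bandwidth, and Loader (1999) discussed the tendency of plug-in methods to miss features of the curve. A standard benchmark for spatial adaptation is the class

$$\mathcal M_c^{\rm TV}=\{m: TV(m')\le c\}.\tag{1.1}$$

Its minimax mean integrated square error is of order $\sigma^{8/5}$, while linear estimates reach only $\sigma^{3/2}$. Spatial adaptation over classes of this kind has been established for wavelet shrinkage (Donoho and Johnstone, 1998), for locally adaptive splines (Mammen and van de Geer, 1997), and for kernel estimates whose bandwidth is chosen by comparing many scales (Lepski, Mammen and Spokoiny, 1997).

The work closest to ours is Gijbels and Mammen (1998); we quote theorem numbers from its preprint version. They take the formula with exponent $2/5$, truncate it at order $\sigma^{2/5}$, and use a pilot bandwidth of the same order. They prove that the resulting estimate is not rate optimal over $\mathcal M_c^{\rm TV}$ (their Theorem 4), and that it is rate optimal over the convex members of this class (their Theorem 5).

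We keep the two steps of their procedure and leave the formula free:

- a kernel estimate $\tilde m_g''(x)$ of $m''(x)$ is computed with a nonrandom bandwidth $g$;
- the bandwidth $\hat h(x)$ is an arbitrary function of $x$ and $\tilde m_g''(x)$.

Between the convex functions and $\mathcal M_c^{\rm TV}$ we place the classes

$$\mathcal M_c^N=\{m\in\mathcal M_c^{\rm TV}: P\,m''\ge0\text{ for some real polynomial }P\not\equiv0\text{ of degree at most }N\},\tag{1.2}$$

where $m''$ is a signed measure. The condition says that $m''$ changes sign at most $N$ times, that is, $m$ has at most $N$ inflection points. The class $\mathcal M_c^1$ contains the S-shaped members of $\mathcal M_c^{\rm TV}$; see Feng et al. (2022) for least squares estimation of S-shaped curves.

Our main result is that the best rate of a plug-in selector over $\mathcal M_c^N$ is $\sigma^{r_N}$, where

$$r_N=\frac{12N-4}{8N-3},\qquad r_1=\frac85,\quad r_2=\frac{20}{13},\quad r_3=\frac{32}{21},\quad\dots,\quad r_N\downarrow\frac32 .\tag{1.3}$$

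The lower bound requires a pilot kernel that is $C^N$ near the origin. For $N=2$ this is already assumed by Gijbels and Mammen. Their negative result therefore holds for every formula and every pilot bandwidth, with a polynomial loss, and with only two inflection points. The upper bound is proved for pilot kernels that are powers of the cosine and, when $N=1$, for a class of log-concave kernels that includes the triweight. It carries rate optimality from convex to S-shaped curves, provided the exponent $2/5$ is replaced by $1$. We also find the exact rates of the classical rule. Selectors that use several pilot bandwidths, a data-driven $g$, or local averages of the pilot are outside the scope of this paper.

Two effects lie behind these rates.

(i) With $N$ inflection points, the expected pilot can have a zero of order $N$ at a place where the curve is sharply bent. The pilot then looks like pure noise on an interval of length $g(\sigma g^{-3/2})^{1/N}$. A bandwidth of order $g$ has squared bias of order $g^2$ there. Balancing the resulting loss against the variance $\sigma^2/g$ gives (1.3).

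(ii) Outside this interval the bandwidth must decrease quickly enough as the pilot grows. A bandwidth proportional to $|\tilde m_g''(x)|^{-p}$ does so when $p\ge1/N$.

Section 2 gives the model and a two-sided risk bound. Section 3 contains the lower bounds for arbitrary rules, and Section 4 treats rules of power type. All proofs are in Section 5.

The main tool for the upper bounds is an estimate for the set on which the expected pilot is small (Lemma 2). Its proof draws on several known ideas. Removing sign changes one at a time by first order differential operators is classical in total positivity, where powers of the cosine are a standard example (Karlin, 1968; Khare, 2020). The passage from derivatives to sublevel sets follows the pattern of van der Corput's lemma (see Carbery, Christ and Wright, 1999), with a truncation device as in Boccardo and Gallouët (1989). Wu and Yang (2020) use polynomial interpolation to control Lipschitz test functions by moments. A related estimate for Laplace transforms of measures with few sign changes is Lemma 8.6 of the preprint arXiv:2612.31705.

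## 2 Preliminaries

We observe

$$dY(t)=m(t)\,dt+\sigma\,dW(t),\qquad 0\le t\le1,\tag{2.1}$$

with a Brownian motion $W$, and let $\sigma\to0$. Throughout, the final kernel $K$ and the pilot kernel $L$ are fixed and satisfy

> **(K1).** $K$ and $L$ are symmetric probability densities in $C^2(\mathbb R)$ that vanish outside $[-1,1]$.

With $K_h=h^{-1}K(\cdot/h)$ and $L_g=g^{-1}L(\cdot/g)$, put

$$\hat m_h(x)=\int K_h(x-t)\,dY(t),\qquad \tilde m_g''(x)=\int L_g''(x-t)\,dY(t).$$

Let $T(x)$ be $\tilde m_g''(x)$ divided by its standard deviation $\sigma g^{-5/2}\|L''\|_2$. Then $T(x)=\theta(x)+Z(x)$, where $Z(x)$ is standard normal and

$$\theta(x)=\frac1{\varepsilon\|L''\|_2}\int L\Big(\frac{x-y}g\Big)\,m''(dy),\qquad \varepsilon=\sigma g^{-3/2}.\tag{2.2}$$

To stay away from the boundary we work on $I=[1/4,3/4]$. A *simple plug-in estimate* is

$$\hat m(x)=\hat m_{\hat h(x)}(x),\qquad \hat h(x)=H(x,T(x)),$$

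where $g\in(0,1/4]$ and $H:I\times\mathbb R\to(0,1/4]$ is measurable. Both $g$ and $H$ may depend on $\sigma$ and on the function class. We write

$$R(m)=E\int_I(\hat m(x)-m(x))^2dx,\qquad R^*(\mathcal M)=\inf_{g,H}\ \sup_{m\in\mathcal M}R(m).$$

The bias of $\hat m_h(x)$ is

$$b_h(x)=\int hM\Big(\frac{x-y}h\Big)\,m''(dy),\qquad M(u)=\int_{|u|}^\infty(v-|u|)K(v)\,dv.\tag{2.3}$$

The function $M$ is even, vanishes outside $[-1,1]$, takes values in $[0,1/2]$, and has Lipschitz constant $1/2$. Moreover,

$$M(0)>0,\qquad M(u)=M(0)-|u|/2+O(u^2).\tag{2.4}$$

The letter $C$ denotes positive constants that may change from line to line. They may depend on $K,L,N,c$ and on the fixed constants of a specified rule, but not on $\sigma$, $m$ or $x$. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$ for small $\sigma$.

The representation (2.3) and the idea of conditioning on the pilot come from Section 2 of Gijbels and Mammen (1998). The following version of their risk bound has the same expression on both sides.

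**Proposition 1.** *Suppose* (K1), *and put $D(x)=b_{\hat h(x)}(x)^2+\sigma^2/\hat h(x)$. For every simple plug-in estimate and every $x\in I$,*

$$C^{-1}E\frac{D(x)}{1+Z(x)^2}\ \le\ E(\hat m(x)-m(x))^2\ \le\ C\,E\big[(1+Z(x)^2)D(x)\big],\tag{2.5}$$

*where $C$ depends only on $K$ and $L$.*

## 3 Arbitrary plug-in rules

A rule with small risk at $m=0$ has to answer a pilot value of the size of the noise with a large bandwidth. The first theorem quantifies what this costs at other curves. We assume

> **(K2$_N$).** $L$ is $N$ times continuously differentiable in a neighbourhood of $0$.

Condition (K2$_2$) is part of (K1). The bound becomes stronger if, with real constants $\lambda_j$,

$$L^{(N)}=\sum_{j<N}\lambda_jL^{(j)}\quad\text{in a neighbourhood of }0.\tag{3.1}$$

This holds for every kernel that is a polynomial of degree less than $N$ near $0$, for instance for the triweight kernel with $N=7$.

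**Theorem 1.** *Let $N\ge2$ and suppose* (K1) *and* (K2$_N$). *There is a constant $A=A(K,L,N,c)$ such that, for every simple plug-in estimate and every $\eta$ with $\sigma^{2/3}\le\eta\le1/A$,*

$$R(0)\le\frac{\sigma^2}{A\eta}\quad\text{implies}\quad\sup_{m\in\mathcal M_c^N}R(m)\ge A^{-1}\eta^3(\sigma\eta^{-3/2})^{1/N}.\tag{3.2}$$

*Under* (3.1) *the factor $(\sigma\eta^{-3/2})^{1/N}$ can be omitted.*

Since $0\in\mathcal M_c^N$, suitable choices of $\eta$ give lower bounds for the maximal risk.

**Theorem 2.** *Let $N\ge2$ and suppose* (K1) *and* (K2$_N$). *Then the following hold for small $\sigma$.*

(a) $R^*(\mathcal M_c^N)\ge C^{-1}\sigma^{r_N}$.

(b) *Under* (3.1), $R^*(\mathcal M_c^N)\asymp R^*(\mathcal M_c^{\rm TV})\asymp\sigma^{3/2}$, *and a constant bandwidth attains this order.*

(c) *Simple plug-in estimates with $R(0)=O(\sigma^{8/5})$ have maximal risk over $\mathcal M_c^N$ at least of order $\sigma^{6/5+2/(5N)}$. Under* (3.1) *it is at least of order $\sigma^{6/5}$.*

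So under (K1) alone every simple plug-in estimate loses a factor of order at least $\sigma^{20/13-8/5}=\sigma^{-4/65}$ over $\mathcal M_c^{\rm TV}$. If $L$ is infinitely differentiable near $0$, then (a) holds for all $N$, and $R^*(\mathcal M_c^{\rm TV})=\sigma^{3/2+o(1)}$.

## 4 Plug-in rules of power type

We turn to the rules

$$\hat h(x)=g\,\min\{\tau,\ \kappa|T(x)|^{-p}\},\tag{4.1}$$

with fixed $\tau>0$, $\kappa>0$ and $0<p\le1$. Theorem 2(b) shows that the rate $\sigma^{r_N}$ cannot be attained without some condition on $L$. We use

> **(K3$_N$).** Either (i) $N=1$, and $L>0$ and $(\log L)''<0$ on $(-1,1)$; or (ii) $L(u)=c_q\cos^q(\pi u/2)$ on $[-1,1]$, with an integer $q\ge\max(3,N)$ and a normalizing constant $c_q$.

Case (i) covers the kernels proportional to $(1-u^2)_+^q$ with $q\ge3$. The next theorem gives the exact order of the maximal risk as a function of the pilot bandwidth, the exponent, and the number of inflection points.

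**Theorem 3.** *Let $N\ge1$ and suppose* (K1) *and* (K3$_N$). *Use the rule* (4.1) *with $\tau<1$ and a pilot bandwidth such that $g=O(\sigma^{2/5})$ and $\varepsilon=\sigma g^{-3/2}\to0$. Then*

$$\sup_{m\in\mathcal M_c^N}R(m)\asymp\frac{\sigma^2}g+g^3\varepsilon^\alpha,\qquad \alpha=\min\Big\{\frac1N,\ \frac{3p}{2pN+1}\Big\}.\tag{4.2}$$

*The upper bound holds uniformly over all $m\in\mathcal M_c^{\rm TV}$ that satisfy the sign condition in* (1.2) *on each interval of length $4g$, with $P$ depending on the interval.*

We have $\alpha=1/N$ exactly when $p\ge1/N$. Then (4.2) matches the trade-off in Theorem 1, and optimizing over $g$ gives our main result.

**Theorem 4.** *Let $N\ge1$ and suppose* (K1) *and* (K3$_N$). *Then*

$$R^*(\mathcal M_c^N)\asymp\sigma^{(12N-4)/(8N-3)}.$$

*This order is attained by* (4.1) *with $\tau<1$, $1/N\le p\le1$ and $g\asymp\sigma^{(4N-2)/(8N-3)}$.*

For the kernel $c_q\cos^q(\pi u/2)$ this settles every $N\ge1$. The best rate is $\sigma^{r_N}$ for $N\le q$. For $N>q$ equation (3.1) holds, and the best rate is $\sigma^{3/2}$.

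For $N=1$, the choice $p=1$, $g\asymp\sigma^{2/5}$ attains the optimal rate $\sigma^{8/5}$ without a logarithmic factor. By the last sentence of Theorem 3, it does so for any number of inflection points, as long as they are more than $4g$ apart. No exponent $p<1$ attains this rate over $\mathcal M_c^1$ in the setting of Theorem 3. For the classical exponent we obtain the following.

**Theorem 5.** *Suppose* (K1). *Let $g=\gamma\sigma^{2/5}$ and $\hat h(x)=\min\{\kappa_0\sigma^{2/5}|\tilde m_g''(x)|^{-2/5},\ \delta\sigma^{2/5}\}$, with positive constants $\gamma,\kappa_0,\delta$.*

(a) *We have $\sup_{m\in\mathcal M_c^{\rm TV}}R(m)\asymp\sigma^{6/5}$.*

(b) *If also* (K3$_N$) *holds and $\delta<\gamma$, then*

$$\sup_{m\in\mathcal M_c^N}R(m)\asymp\begin{cases}\sigma^{22/15},&N=1,\\ \sigma^{18/13},&N=2,\\ \sigma^{6/5+2/(5N)},&N\ge3.\end{cases}$$

Since $22/15<3/2$, in the setting of (b) one inflection point already makes the classical rule slower than the best constant bandwidth.

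The proof of Theorem 4 in the preprint of Gijbels and Mammen uses a curve with one inflection point. It displays a lower bound of order $\sigma^{6/5+3\epsilon}$ for a parameter $\epsilon<2/15$, but the order stated there for the selected bandwidth can exceed the truncation level. Under the conditions of (b), their displayed bound can hold only for $\epsilon\ge4/45$. The statement of their theorem is not affected.

## 5 Proofs

We often rescale. For a finite signed measure $\mu$ put

$$F_\mu(u)=\int L(u-y)\,\mu(dy),\qquad B_\mu(u,v)=\int vM\Big(\frac{u-y}v\Big)\,\mu(dy).$$

If $m''$ is $a$ times the image of $\mu$ under $y\mapsto x_0+gy$, then (2.2) and (2.3) become

$$\theta(x_0+gu)=\frac{aF_\mu(u)}{\varepsilon\|L''\|_2},\qquad b_{gv}(x_0+gu)=a\,g\,B_\mu(u,v).\tag{5.1}$$

We write $\delta_y$ for the unit mass at $y$, and $|S|$ for the Lebesgue measure of a set $S$. A measure carried by at most $N+1$ points satisfies the sign condition in (1.2): let $P$ vanish at all of them but one, and choose its sign there.

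**Proof of Proposition 1.** Let $s_h^2=\sigma^2\|K\|_2^2/h$, and let $\varrho_h$ be the correlation of $\hat m_h(x)$ and $Z(x)$. As $K\ge0$, the Cauchy–Schwarz inequality gives

$$|\varrho_h|=\frac{|\int K_hL_g''|}{\|K_h\|_2\|L_g''\|_2}\le\frac{\max\{\|(L'')_+\|_2,\|(L'')_-\|_2\}}{\|L''\|_2}<1.$$

The last inequality holds because $L''$ takes both signs.

The Gaussian process $h\mapsto\hat m_h(x)-\varrho_hs_hZ(x)$ has a continuous version and is independent of $Z(x)$. Given $Z(x)=z$, the bandwidth $h=H(x,\theta(x)+z)$ is fixed. Hence the conditional mean square error is

$$Q=(b_h(x)+\varrho_hs_hz)^2+(1-\varrho_h^2)s_h^2.$$

This gives $s_h^2\le CQ$ and $b_h(x)^2\le2Q+2z^2s_h^2\le C(1+z^2)Q$. It also gives $Q\le2b_h(x)^2+2(1+z^2)s_h^2$. Integration over $z$ yields (2.5). □

**Proof of Theorem 1.** We first construct finitely many test measures that the pilot hardly sees, such that every bandwidth has a large bias at one of them.

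**Lemma 1.** *Under the assumptions of Theorem 1 there are constants $u_0,a_0\in(0,1)$ and $\Lambda\ge1$, and measures $\mu_0=\delta_{-1},\mu_1,\dots,\mu_n$, with the following properties. Each $\mu_j$ has total variation one and is carried by at most $N+1$ points of $[-1,1]$. Moreover:*

(i) *$|F_{\mu_j}(u)|\le Cu^N$ for $0\le u\le u_0$. Under* (3.1), *$F_{\mu_j}=0$ on $[0,u_0]$. In all cases $F_{\mu_0}=0$ on $[0,\infty)$.*

(ii) *$\max_j|B_{\mu_j}(0,v)|\ge a_0v$ for all $v>0$, and $B_{\mu_0}(0,v)\ge a_0v$ for $v\ge\Lambda$.*

*Proof.* We have $F_{\mu_0}(u)=L(u+1)=0$ for $u\ge0$, and $B_{\mu_0}(0,v)/v=M(1/v)\to M(0)$ as $v\to\infty$. Choose $\Lambda\ge1$ with $M(1/v)\ge M(0)/2$ for $v\ge\Lambda$.

Take $u_0<1/3$ such that (K2$_N$), and (3.1) if assumed, hold on $(-3u_0,3u_0)$. Let $V$ be the space of functions on $U=(-u_0,u_0)$ spanned by $y\mapsto L^{(j)}(-y)$, $0\le j<N$. Its dimension $k$ is at most $N$, and its elements are $C^1$. An element that vanishes on $U\setminus\{0\}$ is zero. So there are points $y_1,\dots,y_k\in U\setminus\{0\}$ and a basis $f_1,\dots,f_k$ of $V$ with $f_i(y_j)=\mathbf 1[i=j]$. For $w\in U$ the measure

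$$\nu_w=\delta_w-\sum_{i=1}^kf_i(w)\delta_{y_i}$$

annihilates $V$. Thus $F_{\nu_w}$ is $C^N$ on $[-u_0,u_0]$, and its derivatives of order less than $N$ vanish at $0$. Taylor's formula gives the bound in (i). Under (3.1), $F_{\nu_w}$ solves the same differential equation with zero initial data, so it vanishes on this interval.

Next,

$$B_{\nu_w}(0,v)/v=M(w/v)-\sum_if_i(w)M(y_i/v).\tag{5.2}$$

Put $v_0=\min_i|y_i|$, or $v_0=1$ if $k=0$. For $w=0$ and $v\le v_0$, (5.2) equals $M(0)$. For any fixed $v>0$, (2.4) shows that (5.2) is not differentiable in $w$ at $0$. It is therefore nonzero for some $w$. By continuity in $v$ and compactness, finitely many values of $w$ suffice to keep the largest absolute value of (5.2) bounded away from zero on $[v_0,\Lambda]$. Normalize $\nu_0$ and the nonzero measures $\nu_w$ so chosen to obtain $\mu_1,\dots,\mu_n$. □

Now put $G(x)=\{t\in[-1,1]:H(x,t)\ge\eta\}$, and call $x\in I$ good if $|G(x)|\ge1$. If $x$ is not good, Proposition 1 shows that the mean square error at $x$ for $m=0$ is at least $\sigma^2/(C\eta)$. For large $A$, the hypothesis in (3.2) therefore implies that the points that are not good have measure at most $1/8$.

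Let $a_1=\min(a_0,u_0/\Lambda)$ and

$$\rho=a_1\eta(\sigma\eta^{-3/2})^{1/N},\qquad\text{or }\rho=a_1\eta\text{ under (3.1)}.$$

Then $\rho\le a_1\eta\le1/8$ for $A\ge8$. The interior of $I$ contains nonoverlapping intervals of length $\rho$ with total length at least $1/4$. In one of them, say $[x_0,x_0+\rho]$, the good points have measure at least $\rho/2$.

Let $m_j''$ be $c$ times the image of $\mu_j$ under $y\mapsto x_0+gy$. Then $m_j\in\mathcal M_c^N$. Denote the corresponding quantities (2.2) and (2.3) by $\theta_j$ and $b_{j,h}$. Put $\mathcal J=\{0\}$ if $g\le\eta/\Lambda$, and $\mathcal J=\{0,\dots,n\}$ otherwise. We claim that, for $x\in[x_0,x_0+\rho]$,

$$\max_{j\in\mathcal J}|\theta_j(x)|\le C,\qquad \max_{j\in\mathcal J}|b_{j,h}(x)|\ge ca_0\eta/2\quad\text{for all }h\ge\eta.\tag{5.3}$$

If $g\le\eta/\Lambda$, the first bound holds because $\theta_0(x)=0$. Otherwise $\rho/g\le u_0$. Under (3.1), Lemma 1(i) then gives $\theta_j(x)=0$. In the general case it gives

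$$|\theta_j(x)|\le C\sigma^{-1}g^{3/2}(\rho/g)^N\le C(\eta/g)^{N-3/2}\le C\Lambda^{N-3/2},$$

where we used $N\ge2$. For the second bound, Lemma 1(ii) gives $\max_{j\in\mathcal J}|b_{j,h}(x_0)|\ge ca_0h$ in both cases. Each $b_{j,h}$ has Lipschitz constant $c/2$, and $\rho\le a_0\eta$. This proves (5.3).

Let $\phi$ be the standard normal density. At a good point $x\in[x_0,x_0+\rho]$, Proposition 1 and (5.3) yield

$$\sum_{j\in\mathcal J}E_{m_j}(\hat m(x)-m_j(x))^2\ge C^{-1}\int_{G(x)}\sum_{j\in\mathcal J}b_{j,H(x,t)}(x)^2\,\frac{\phi(t-\theta_j(x))}{1+(t-\theta_j(x))^2}\,dt\ge C^{-1}\eta^2.$$

Integration over the good points gives $\max_jR(m_j)\ge C^{-1}\rho\eta^2$. No constant depends on $g$, $H$ or $\eta$, so the theorem follows for $A$ large enough. □

**Proof of Theorem 2.** For (a) take $\eta=\sigma^{(4N-2)/(8N-3)}$. Then

$$\sigma^2/\eta=\eta^3(\sigma\eta^{-3/2})^{1/N}=\sigma^{r_N}.$$

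Either $R(0)>\sigma^{r_N}/A$, or Theorem 1 applies. The lower bound in (b) follows in the same way with $\eta=\sigma^{1/2}$. For (c) take $\eta$ to be a small multiple of $\sigma^{2/5}$.

For the upper bound in (b), note that (2.3) implies, for every $w>0$,

$$\int\sup_{h\le w}b_h(x)^2dx\le c\,w^2\int|m''|([x-w,x+w])\,dx\le2c^2w^3.\tag{5.4}$$

The constant bandwidth $\sigma^{1/2}$ thus has risk $O(\sigma^{3/2})$ over $\mathcal M_c^{\rm TV}$. □

**Proof of Theorem 3.** Put $d=(1-\tau)/4$ and $J=[-d,d]$. The upper bound rests on the following lemma, whose proof is given at the end of the section.

**Lemma 2.** *Suppose* (K1) *and* (K3$_N$). *Let $\mu$ be a signed measure on $[-2,2]$ of total variation at most one, with $P\mu\ge0$ for a nonzero real polynomial $P$ of degree at most $N$. Let $\beta$ be the supremum of $|\int\varphi\,d\mu|$ over all $1$-Lipschitz functions $\varphi$ that vanish outside $[-\tau-d,\tau+d]$. Then, with $C=C(L,N,\tau)$,*

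$$\beta\,\big|\{u\in J:|F_\mu(u)|\le e\}\big|\le Ce^{1/N}\qquad\text{for all }e>0.$$

*Upper bound.* We apply Proposition 1. Since $p\le1$, we have $1/\hat h(x)\le Cg^{-1}(1+|\theta(x)|+|Z(x)|)$. By (2.2), $\int|\theta|\le Cg/\varepsilon=Cg^{5/2}/\sigma=O(1)$. Hence

$$\int_IE\big[(1+Z(x)^2)\,\sigma^2/\hat h(x)\big]dx\le C\sigma^2/g.\tag{5.5}$$

Let $h_z(x)$ be the value of (4.1) at $T(x)=\theta(x)+z$. Each $Z(x)$ is standard normal. By Fubini's theorem it is enough to show that, for every real $z$,

$$\int_Ib_{h_z(x)}(x)^2dx\le C(1+|z|)\,g^3\varepsilon^\alpha.\tag{5.6}$$

Treating the cases $|\theta(x)|\le2|z|$ and $|\theta(x)|>2|z|$ separately, we find

$$h_z(x)/g\le\min\{\tau,\ (C(1+|z|)/|\theta(x)|)^p\}.\tag{5.7}$$

Cover $I$ by adjacent intervals $x_i+gJ$, and put $a_i=|m''|([x_i-2g,x_i+2g])$. Then $a_i\le c$ and $\sum_ia_i\le C$. An interval with $a_i=0$ contributes nothing to (5.6).

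Fix $i$ with $a_i>0$. Write the restriction of $m''$ to $[x_i-2g,x_i+2g]$ as $a_i$ times the image of a measure $\mu$ under $y\mapsto x_i+gy$. This $\mu$ satisfies the hypotheses of Lemma 2, also under the local sign condition of the theorem. For $u\in J$ put $v(u)=h_z(x_i+gu)/g$ and $B(u)=B_\mu(u,v(u))$. By (5.1) and (5.7),

$$v(u)\le(e/|F_\mu(u)|)^p,\qquad e=C(1+|z|)\varepsilon/a_i.$$

Lemma 2 therefore gives

$$\beta\,|\{u\in J:v(u)>w\}|\le Ce^{1/N}w^{-1/(pN)},\qquad w>0.\tag{5.8}$$

Since $v(u)\le\tau$, the integrand defining $B(u)$ is an admissible test function for $\beta$. Also $\beta\le1$. Consequently

$$|B(u)|\le\min\{\beta,v(u)\},\qquad B(u)^2\le v(u)^2\,|\mu|([u-v(u),u+v(u)]).\tag{5.9}$$

We show that $\int_JB^2\le Ce^\alpha$, and may assume $\beta>0$. If $pN\ge1$, then

$$\int_JB^2\le\int_0^\beta2w\,|\{v>w\}|\,dw\le\frac{Ce^{1/N}}\beta\int_0^\beta w^{1-1/(pN)}dw\le Ce^{1/N}.$$

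If $pN<1$, fix $w>0$. By the second bound in (5.9), the set $\{v\le w\}$ contributes at most $2w^3$. On $\{2^jw<v\le2^{j+1}w\}$ we have $B^2\le\beta2^{j+1}w$. By (5.8),

$$\int_JB^2\le2w^3+Ce^{1/N}\sum_{j\ge0}(2^jw)^{1-1/(pN)}\le2w^3+Ce^{1/N}w^{1-1/(pN)}.$$

The choice $w=e^{p/(2pN+1)}$ gives $Ce^{3p/(2pN+1)}$, as required.

By (5.1) and $\alpha\le1$, the interval $x_i+gJ$ contributes at most

$$Cg^3a_i^2e^\alpha\le C(1+|z|)g^3\varepsilon^\alpha a_i$$

to (5.6). Summation over $i$ proves the upper bound.

*Lower bound.* Since $\hat h\le g$, Proposition 1 and (5.5) give $R(0)\asymp\sigma^2/g$. For $N\ge2$, apply Theorem 1 with $\eta$ a small multiple of $g$; this is allowed because $\varepsilon\to0$. It gives the lower bound $C^{-1}g^3\varepsilon^{1/N}$. For $N=1$ we always have $\alpha=3p/(2p+1)$. So it remains to prove, for every $N$, the lower bound $C^{-1}g^3s_0^3$, where $s_0=\varepsilon^{p/(2pN+1)}$.

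Write $\bar u=\pi u/2$. On $(-1,1)$ define

$$\ell=L'/L\ \text{ in case (i) of (K3}_N),\qquad \ell(u)=-\tan\bar u\ \text{ in case (ii)}.\tag{5.10}$$

The function $\ell$ is odd and $C^N$, with $\ell'<0$. It maps $(-1,1)$ onto $\mathbb R$; in case (i) this follows from $L(\pm1)=0$.

For small $s>0$ define $y_0,\dots,y_N$ by $\ell(-y_i)=(i-1)s$. Then $y_i=(i-1)s/|\ell'(0)|+o(s)$. Put

$$\mu=\sum_{i=0}^N(-1)^i\binom Ni\frac{\delta_{y_i}}{L(y_i)}.$$

Its total variation is of order one, and

$$|F_\mu(u)|\le Cs^N|u|^N\qquad(|u|\le1/2).\tag{5.11}$$

In case (i) this follows from $F_\mu(0)=0$ and $|F_\mu'|\le Cs$. In case (ii),

$$L(u-y_i)/L(y_i)=(\cos\bar u+(i-1)s\sin\bar u)^q,$$

so $F_\mu(u)$ is, up to sign, an $N$-th difference of $t\mapsto t^q$ with step $s\sin\bar u$.

From $\int L\,d\mu=0$ and $L(y_i)=L(0)+O(s^2)$ we get $\mu(\mathbb R)=O(s^2)$. The sum $\sum_i(-1)^i\binom Ni|i-1|$ equals $1$ for $N=1$ and $2$ for $N\ge2$. Hence $\int|y|\,\mu(dy)\asymp s$. By (2.4), for $|u|\le s\le v\le1$,

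$$B_\mu(u,v)=-\tfrac12\int|y|\,\mu(dy)+O(|u|)+O(s^2/v).$$

So there is a constant $\zeta\in(0,1)$ such that, for small $s$,

$$|B_\mu(u,v)|\ge s/C\qquad\text{if }|u|\le\zeta s\text{ and }s/\zeta\le v\le1.\tag{5.12}$$

Take $s=\xi s_0$ with a constant $\xi\le1$. Let $m''$ be the image of $\mu$ under $y\mapsto1/2+gy$, scaled to total variation $c$. Then $m\in\mathcal M_c^N$. For $|x-1/2|\le\zeta sg$, (5.11) gives $|\theta(x)|\le Cs_0^{2N}/\varepsilon=Cs_0^{-1/p}$. On the event $|Z(x)|\le1$ we therefore have $\hat h(x)/g\ge s_0/C$, with $C$ independent of $\xi$. Choose $\xi$ so small that $s_0/C\ge s/\zeta$. Then (5.1), (5.12) and Proposition 1 give

$$R(m)\ge C^{-1}(gs)^3\ge C^{-1}g^3s_0^3.\qquad\square$$

**Proof of Theorem 4.** The stated $g$ satisfies the conditions of Theorem 3 and makes both terms of (4.2) of order $\sigma^{r_N}$. For $N\ge2$ the lower bound is Theorem 2(a). For $N=1$ take $m(t)=ct^2/2$. Then $b_h(x)=ch^2\int M$ for $x\in I$ and $h\le1/4$. Thus $D(x)\ge C^{-1}\sigma^{8/5}$ whatever the bandwidth, and Proposition 1 applies. □

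**Proof of Theorem 5.** The standard deviation of $\tilde m_g''(x)$ is now a constant. So the rule has the form (4.1) with $p=2/5$ and $\tau=\delta/\gamma$. Part (b) follows from Theorem 3 with $g\asymp\varepsilon\asymp\sigma^{2/5}$ and $\alpha=\min\{1/N,6/(4N+5)\}$.

The upper bound in (a) follows from Proposition 1, (5.4) and (5.5). These use neither (K3$_N$) nor $\tau<1$.

For the lower bound, consider $\omega\mapsto\int L(y)\exp(-\omega y)\,dy$. This is an even, nonconstant entire function of exponential type. If it had no zero, Hadamard's factorization theorem would make it the exponential of an affine function, which cannot be both even and nonconstant. Let $\omega$ be a zero, and let $\mu$ have density $f(y)=\operatorname{Re}\exp(\omega y)$ on $[-2,2]$. Then $F_\mu=0$ on $[-1,1]$.

Choose $0<v_0<\min(\tau,1/2)$ with $f\ge1/2$ on $[-2v_0,2v_0]$. For $|u|\le v_0$ and $v_0/2\le v\le v_0$,

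$$B_\mu(u,v)\ge\tfrac12v^2\int M\ge C^{-1}.$$

Let $m''$ be the image of $\mu$ under $y\mapsto1/2+gy$, scaled to total variation $c$. For $|x-1/2|\le v_0g$ we have $\theta(x)=0$. The event $v_0/2\le\hat h(x)/g\le v_0$ then says that $|Z(x)|$ lies in a fixed compact interval of positive length. On this event the bias is at least $g/C$. Proposition 1 gives $R(m)\ge g^3/C$. □

It remains to prove Lemma 2. We need a bound for divided differences that is uniform in the position of the nodes. Put $\langle v\rangle=(1+v^2)^{1/2}$ and

$$[\Phi]_n=\max_{0\le l\le n}\ \sup_v\ \langle v\rangle^l|\Phi^{(l)}(v)|.$$

**Lemma 3.** *Let $n\ge1$, $\Phi\in C^n(\mathbb R)$ and $w\in\mathbb R$. The function $\Psi(v)=\langle w\rangle(\Phi(v)-\Phi(w))/(v-w)$, extended continuously to $v=w$, is $C^{n-1}$. It satisfies $[\Psi]_{n-1}\le C_n[\Phi]_n$, with $C_n$ independent of $w$.*

*Proof.* We have $\Psi(v)=\langle w\rangle\int_0^1\Phi'(w+t(v-w))\,dt$, so $\Psi$ is $C^{n-1}$. Let $l\le n-1$. If $|v-w|\le\langle w\rangle/2$, then $\langle\cdot\rangle$ lies between $\langle w\rangle/2$ and $3\langle w\rangle/2$ on the segment from $w$ to $v$. Differentiation under the integral gives $|\Psi^{(l)}(v)|\le C_n[\Phi]_n\langle v\rangle^{-l}$.

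Otherwise $\langle w\rangle\le2|v-w|$ and $\langle v\rangle\le3|v-w|$. Leibniz's rule gives

$$|\Psi^{(l)}(v)|\le C_n[\Phi]_n\sum_{i=0}^l\langle v\rangle^{-i}\langle w\rangle|v-w|^{-1-(l-i)}\le C_n[\Phi]_n\langle v\rangle^{-l}.\qquad\square$$

**Proof of Lemma 2.** We may assume $\beta>0$. After dividing $P$ by a positive polynomial, we may also assume $P(y)=\pm\prod_i(y-z_i)$ with at most $N$ real roots, listed with multiplicity. The points $z_i\pm1$ cut the interior of $J$ into at most $2N+1$ open intervals. It suffices to treat one of them, $J'$.

Number the roots so that, for $u\in J'$, we have $|u-z_i|<1$ exactly for $i=1,\dots,k$. Here $0\le k\le N$. Each remaining factor $y-z_i$ has a fixed nonzero sign for $u\in J'$ and $|u-y|<1$.

*Step 1: removing the sign changes.* With $\ell$ from (5.10), put

$$\omega_i(u,y)=\frac{\ell(u-y)-\ell(u-z_i)}{\langle\ell(u-z_i)\rangle},\qquad F_j(u)=\int_{|u-y|<1}L(u-y)\prod_{i\le j}\omega_i(u,y)\,\mu(dy)$$

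for $u\in J'$ and $0\le j\le k$. Then $F_0=F_\mu$. Since $\omega_i(u,y)$ has the sign of $y-z_i$,

$$F_k(u)=\pm\int_{|u-y|<1}L(u-y)\prod_{i\le k}|\omega_i(u,y)|\,|\mu|(dy),\tag{5.13}$$

with the same sign throughout $J'$.

We claim that, for $1\le j\le k$, the function $F_{j-1}$ is Lipschitz and

$$F_j=U_jF_{j-1}'+V_jF_{j-1}\quad\text{a.e. on }J'.\tag{5.14}$$

Here $U_j>0$ and $V_j$ are continuous, $|V_j|\le1$, and $U_j$ is bounded by $1$ and has total variation at most $2$.

In case (i) only $j=1$ occurs. Since $L\ell=L'$, the claim holds with

$$U_1(u)=1/\langle\ell(u-z_1)\rangle,\qquad V_1(u)=-\ell(u-z_1)\,U_1(u).$$

The variation of $U_1$ is at most $2$ because $\ell$ is monotone.

In case (ii) we have $\omega_i(u,y)=\sin(\bar y-\bar z_i)/\cos(\bar u-\bar y)$. Hence

$$F_j(u)=c_q\int_{|u-y|<1}\cos^{q-j}(\bar u-\bar y)\prod_{i\le j}\sin(\bar y-\bar z_i)\,\mu(dy).$$

As $q\ge N\ge j$, the integrand is bounded and $F_{j-1}$ is Lipschitz. The identity

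$$\sin(\bar y-\bar z_j)=\sin(\bar u-\bar z_j)\cos(\bar u-\bar y)-\cos(\bar u-\bar z_j)\sin(\bar u-\bar y)$$

gives (5.14) with

$$U_j(u)=\frac{2\cos(\bar u-\bar z_j)}{\pi(q-j+1)},\qquad V_j(u)=\sin(\bar u-\bar z_j).$$

*Step 2: $F_j$ is seldom large where $F_{j-1}$ is small.* Let $W_j$ be the exponential of a primitive of $V_j/U_j$ on $J'$. By (5.14), $(W_jF_{j-1})'=W_jF_j/U_j$ a.e. So $W_jF_{j-1}$ is monotone on any interval on which $F_j\ge0$ or $F_j\le0$. Such an interval splits into at most two on which $F_{j-1}$ does not change sign. Starting from (5.13), we conclude that $J'$ splits into at most $2^{k-j}$ intervals on which $F_j$ does not change sign.

For $e'>0$ let $G=\max\{-e',\min(F_{j-1},e')\}$. Almost everywhere,

$$F_j\,\mathbf 1[|F_{j-1}|\le e']=U_jG'+V_jF_{j-1}\mathbf 1[|F_{j-1}|\le e'].$$

Integrate this over each of the intervals just found, and integrate $U_jG'$ by parts. Since $|G|\le e'$, we obtain $\int_{J'}|F_j|\,\mathbf 1[|F_{j-1}|\le e']\le Ce'$. Therefore, for all $e',e''>0$,

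$$\big|\{u\in J':|F_{j-1}(u)|\le e',\ |F_j(u)|>e''\}\big|\le Ce'/e''.\tag{5.15}$$

*Step 3: the $F_j$ cannot all be small.* We show that, for every $u\in J'$ and $0<s\le d$,

$$\beta\le s+C\Big(|F_0(u)|+\sum_{j=1}^ks^{1-j}|F_j(u)|\Big).\tag{5.16}$$

Let $\varphi$ be a test function in the definition of $\beta$. Let $\varphi_s$ be its convolution with a fixed smooth probability density rescaled to $[-s,s]$. Then $|\varphi-\varphi_s|\le s$, $|\varphi_s|\le1$, and $|\varphi_s^{(j)}|\le Cs^{1-j}$ for $1\le j\le N$. On the support of $\varphi_s$ we have $|u-y|\le\tau+3d=1-d$.

Define $\Phi_0$ on $\mathbb R$ by $\Phi_0(\ell(u-y))=\varphi_s(y)/L(u-y)$. Its support lies in the fixed compact set $\ell([-1+d,1-d])$. By the chain rule, $[\Phi_0]_0\le C$ and $[\Phi_0]_j\le Cs^{1-j}$ for $1\le j\le N$. With $v_j=\ell(u-z_j)$, define recursively

$$\Phi_j(v)=\langle v_j\rangle\,\frac{\Phi_{j-1}(v)-\Phi_{j-1}(v_j)}{v-v_j}.$$

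Lemma 3 gives $[\Phi_j]_0\le C[\Phi_0]_j$. At $v=\ell(u-y)$ the recursion yields Newton's formula

$$\Phi_0(v)=\sum_{j=0}^{k-1}\Phi_j(v_{j+1})\prod_{i\le j}\omega_i(u,y)+\Phi_k(v)\prod_{i\le k}\omega_i(u,y).$$

Multiply by $L(u-y)$, integrate against $\mu$ over $|u-y|<1$, and use (5.13) for the last term. The result is

$$\Big|\int\varphi_s\,d\mu\Big|\le\sum_{j=0}^k[\Phi_j]_0\,|F_j(u)|.$$

Together with $|\int(\varphi-\varphi_s)\,d\mu|\le s$, this proves (5.16).

*Step 4: conclusion.* Put $t=\Gamma e^{1/N}/\beta$, with a constant $\Gamma\ge1$ to be chosen. We must show that $|\{u\in J':|F_0(u)|\le e\}|\le Ct$. This is trivial for $t\ge1$, so let $t<1$. Then $e\le(\beta/\Gamma)^N\le1$. The numbers $e_j=et^{-j}$ satisfy

$$e_0\le\beta/\Gamma,\qquad e_j=e^{1-j/N}(\beta/\Gamma)^j\le(\beta/\Gamma)^j\quad(1\le j\le k).$$

Suppose that $|F_j(u)|\le e_j$ for all $0\le j\le k$. Then (5.16) with $s=d\beta$ gives $\beta\le\beta/4+C\beta/\Gamma$, which is false for $\Gamma$ large enough.

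Fix such a $\Gamma$. Every $u\in J'$ with $|F_0(u)|\le e$ then has a first index $j\in\{1,\dots,k\}$ with $|F_j(u)|>e_j$. By (5.15), the set of these $u$ has measure at most

$$\sum_{j=1}^kCe_{j-1}/e_j\le CNt.\qquad\square$$
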